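\documentclass{article}
\usepackage[hscale=0.7,vscale=0.75]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsfonts,amsmath}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}

\newcommand{\NV}{\textsc{NValue}}
\newcommand{\AMNV}{\textsc{AtMost-NValue}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\opt}{\mathit{opt}}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\lep}{\mathsf{l}}
\newcommand{\rep}{\mathsf{r}}
\let\epsilon=\varepsilon

\title{Below the Golden Ratio for NValue Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaspers and Szeider (IJCAI'11) gave a branching algorithm for the consistency of \AMNV{} constraints over a linearly ordered set of values. Its running time grows with the number $k$ of holes in the domains as $1.6181^k$, where the base is the golden ratio. We ask whether this is the true price of a hole, and how much of the saving over $2^k$ is owed to the linear order.

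\smallskip

We show that the consistency of an instance $\II$ can be decided deterministically in time $O(1.367^k+|\II|)$ with exponential space, and in time $O(1.588^k+|\II|)$ with polynomial space. The first bound is below $2^{k/2}$. We also exhibit an instance with seven values on which the earlier branching rule gives the wrong answer; our algorithms do not use that rule, and they imply the bound claimed for it. In contrast, if the values form a tree instead of a line, then the base $2$ is optimal unless the Strong Exponential Time Hypothesis fails.
\end{abstract}

\section{Introduction}

Many global constraints are intractable in general but easy when every domain is an interval. Bessi\`ere \emph{et al.}~\cite{BHHKQW08} measured the distance from the easy case by the total number $k$ of \emph{holes} in the domains. Choosing one interval for each variable leaves at most $2^k$ easy cases, so each hole at most doubles the running time.

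For the \AMNV{} constraint, which limits the number of distinct values taken by a set of variables, Gaspers and Szeider \cite{GS11} went further. They computed a kernel with $O(k^2)$ variables and values, and described an algorithm that branches on the leftmost interval and whose search tree obeys the Fibonacci recurrence. The resulting base $(1+\sqrt5)/2<1.6181$ is also the one stated in the journal version \cite{GS14}, and we know of no later improvement.

Their algorithm follows the values from left to right. This is the natural direction, since the greedy algorithm for interval domains \cite{Beldiceanu01} needs to know which value it selected last. We ask whether one does better by giving up that direction and visiting the line in an order dictated by the holes. We also ask whether the line is needed at all, as the hole-free case is just as easy on a tree.

\paragraph{Results}
For linearly ordered values, with domains given by the endpoints of their intervals, we decide consistency in time $O(1.367^k+|\II|)$ and exponential space (Theorem~\ref{thm:main}). This lowers the exponent from about $0.694k$ to $0.451k$. With polynomial space we obtain $O(1.588^k+|\II|)$ (Theorem~\ref{thm:poly}). Both algorithms are deterministic, and both extend to complete propagation (Corollary~\ref{cor:hac}). The branching rule of \cite{GS11} turns out to discard a branch that may contain all solutions (Subsection~\ref{sec:example}), so Theorem~\ref{thm:poly} also supplies a proof of the bound stated there.

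On the negative side, if the values are the nodes of a tree, then no base smaller than $2$ is possible under the Strong Exponential Time Hypothesis (Theorem~\ref{thm:tree}).

\paragraph{Techniques and Earlier Work}
We view an instance as a line with chords, where a chord joins two intervals of the same variable, and we run a dynamic program along an ordering of pieces of the line. A cut chord costs one bit. A cut through the line must record the last selected value, for which there are up to $2k+1$ candidates. If the line is cut into few long pieces and these are ordered at random, then about half of the chords are cut, which points to the bound $2^{k/2}$. Cutting a computation into a few pieces and guessing the states between them is a familiar idea for branching programs that read each variable a bounded number of times \cite{BRS93,NST17}, and we use it for Theorem~\ref{thm:poly}.

To get below $2^{k/2}$ we cut the line a linear number of times, and the issue is how to pay for these cuts. Our main observation is that they partly pay for themselves. If the state at a cut originates far back, then it is expensive to name, but it also determines the fate of all intervals in between, whose chords then cost nothing. We turn this into a weight function on the states of the dynamic program, show that few states are light, and show that some ordering keeps an optimal solution light throughout.

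Dynamic programming along narrow orderings of sparse graphs is a standard tool \cite{MP06,FH06}. We find our ordering by sorting the vertices according to a Gaussian field. Such fields were used for graphs of large girth by Cs\'oka \emph{et al.}~\cite{CGHV15} and, for bisections, by Lyons \cite{Lyons17}. Gaspers \cite{Gaspers26} recently used \emph{Gaussian sweeps} to bound the cutwidth and pathwidth of all graphs of bounded degree. Lemma~\ref{lem:sweep} is a weighted form of such a sweep, and we claim no novelty for this method. We prove the lemma because we need unequal weights and pairs of vertices at distance two. A width bound alone would not suffice here, since the edges along the line carry an unbounded number of states.

\section{Formal Background}

\paragraph{Global Constraints}
An instance $\II=(X,D,\dom,N)$ of \AMNV{} has a set $X$ of variables, a set $D=\{1,\dots,|D|\}$ of values, a non-empty domain $\dom(x)\subseteq D$ for each $x\in X$, and an integer $N$. Let $\opt(\II)$ be the least size of a set of values that meets every domain. The instance is \emph{consistent} if $\opt(\II)\le N$. In an \NV{} constraint, $N$ is itself a variable and must equal the number of distinct values used. To enforce \emph{hyper arc consistency} (HAC) is to delete from each domain the values that the variable takes in no satisfying assignment.

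\paragraph{Holes}
The \emph{intervals} of a variable are the maximal sets of consecutive values in its domain. We write $\lep(I)$ and $\rep(I)$ for the endpoints of an interval $I$. A variable with $d$ intervals has $d-1$ \emph{holes}, and $k$ is the total number of holes. As in \cite{GS11}, an interval is \emph{required} if it is the only interval of its variable and \emph{optional} otherwise. There are at most $2k$ optional intervals. Domains are given by the endpoints of their intervals, so $|\II|=\Theta(|X|+|D|+k)$.

\paragraph{Complexity}
Running times refer to a random access machine, and logarithms are binary. The Strong Exponential Time Hypothesis (SETH) says that for every $\epsilon>0$ there is a $q$ such that $q$-SAT on $n$ variables cannot be solved in time $O((2-\epsilon)^n)$.

\section{NValue Constraints}

\subsection{The Earlier Branching Rule}\label{sec:example}

The algorithm in the proof of Theorem~2 of \cite{GS11} first computes the kernel. It then forms $\II_1$ by selecting the right endpoint of the first interval, and $\II_2$ by deleting that interval. Both instances are simplified by discarding a value if all its intervals contain some other fixed value, and by selecting the value of any singleton domain. If both are left with exactly $k-1$ holes, only one is explored. That one is $\II_1$ if it has selected no more values before the next optional interval than $\II_2$ has.

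Take $D=\{1,\dots,7\}$, $N=3$, and the domains
\[
\{1,2\},\quad\{2,3,4\},\quad\{3,4,5\},\quad\{1,6,7\},\quad\{3,6\},\quad\{4,6\},\quad\{5,7\}.
\]
Here $k=4$, and $\{2,5,6\}$ is a solution. The kernelization changes nothing. No required interval lies in another interval, no value can be discarded, and no domain is a singleton. Its merge step needs two disjoint required intervals after the first one, and there are none.

In $\II_1$ the value $1$ is selected and $2$ is discarded; in $\II_2$ it is the other way round. Both have $N=2$, three holes, and first interval $\{3\}$, so only $\II_1$ is explored. But $\II_1$ is inconsistent: one value is spent on $\{5,7\}$, and the domains $\{3,4\}$, $\{3,6\}$, $\{4,6\}$ have no common value. The argument in \cite{GS11} overlooks that the two branches can leave different required intervals behind. The example does not affect the kernel itself.

\subsection{Jump Sets and Labelings}

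Sort all intervals by right endpoint, breaking ties arbitrarily, and let $J_1,\dots,J_m$ be the optional ones in this order. A \emph{jump set} is a set $K\subseteq\{1,\dots,m\}$. The \emph{scan} with jump set $K$ visits all intervals in order and remembers the last selected value $p$, initially $-\infty$.
\begin{itemize}
\item At a required interval $I$, it selects $\rep(I)$ if $p<\lep(I)$.
\item At $J_j$, it selects $\rep(J_j)$ if $j\in K$. It \emph{serves} $J_j$ if $p\in J_j$ after this step.
\end{itemize}
The \emph{cost} of $K$ is the number of selections. We call $K$ \emph{feasible} if every variable with holes has a served interval.

\begin{lemma}\label{lem:scan}
The least cost of a feasible jump set is $\opt(\II)$.
\end{lemma}
\begin{proof}
For feasible $K$, the selected values meet every domain. Conversely, take an optimal set of values and choose for each variable an interval that it meets. Visit the chosen intervals in order, and select $\rep(I)$ whenever $p<\lep(I)$. The intervals that cause a selection are pairwise disjoint, so there are at most $\opt(\II)$ of them. Let $K$ consist of the indices of the optional ones among them. The scan with $K$ makes the same selections and serves every chosen optional interval.
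\end{proof}

Let $\lambda_j$ be the largest element of $K$ that is at most $j$, or $0$ if there is none. We call it the \emph{label} of the scan at $j$. A jump erases the memory of the scan, which gives the following property.

\begin{property}\label{prop:reset}
The value of $p$ after $J_j$, and hence whether $J_j$ is served, depends only on $j$ and $\lambda_j$. The same holds for the number of selections made after $J_j$ and before the next optional interval, or before the end if $j=m$.
\end{property}

\begin{lemma}\label{lem:tables}
The quantities in Property~\ref{prop:reset}, for all $j$ and all possible labels, and the number of selections before $J_1$, can be tabulated in time $O(|\II|+k^4)$.
\end{lemma}
\begin{proof}
Sort the intervals by counting sort, and put a dummy interval $J_0$ to the left of all values. Let $\nxt(I)$ be the first required interval whose left endpoint exceeds $\rep(I)$, if there is one. This map is monotone, so one pass computes it. Between a jump at $J_i$ and the following jump, the scan selects at $\nxt(J_i),\nxt(\nxt(J_i)),\dots$. Traverse the forest defined by $\nxt$ depth first, keeping the path to the root in an array. On reaching $J_i$, locate each later $J_j$ on this path by binary search. The total time is $O(|\II|+k^2\log|\II|)$, and $k^2\log|\II|\le k^4+\log^2|\II|$.
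\end{proof}

From now on only these tables are used. We may assume that $m=32M$ for an integer $M$: add at most one variable with three intervals and at most fifteen with two, all on fresh values. Each of them raises the optimum by exactly one, and $k$ grows by at most $17$. We also assume that $k$ exceeds a suitable constant, as otherwise we can try all jump sets.

We build a multigraph $G$, in which loops are allowed.
\begin{itemize}
\item For $1\le a\le M$ there is a vertex $S_a$, called a \emph{segment}, which stands for the intervals $J_{32a-31},\dots,J_{32a}$. The \emph{line edge} $e_a$ joins $S_a$ to $S_{a+1}$, where $S_{M+1}=S_1$.
\item For a variable with $d\ge2$ intervals, take a tree whose leaves are these intervals and whose $d-2$ inner nodes have degree three. The inner nodes become vertices of $G$, called \emph{junctions}, and each leaf is identified with its segment. The edges of the tree are \emph{links}. We still speak of an interval as an end of its link.
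\end{itemize}
Segments have degree $34$, junctions have degree $3$, and $|V(G)|\le 2k$.

A \emph{labeling} gives each $e_a$ a label in $\{0,\dots,32a\}$ and each link an orientation. A junction has cost $0$ if some link points away from it, and cost $\infty$ otherwise.

To define the cost of $S_a$, let $\lambda$ be the label of $e_a$ and $\lambda'$ that of $e_{a-1}$, with $\lambda'=0$ for $a=1$. A set $K_a$ of indices in $S_a$ is \emph{admissible} if $\max(K_a\cup\{\lambda'\})=\lambda$ and the scan that enters $S_a$ with label $\lambda'$ and jumps at $K_a$ serves every interval of $S_a$ to which a link points. The cost of $S_a$ is the minimum, over all admissible $K_a$, of the number of selections after $J_{32(a-1)}$ up to and including $J_{32a}$. For $a=1$ we count from the start of the scan, and for $a=M$ to its end. If no set is admissible, the cost is $\infty$. By Property~\ref{prop:reset}, the cost of a vertex depends only on its incident edges and can be computed from the tables.

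Given a feasible jump set $K$, a \emph{$K$-labeling} is obtained as follows. The edge $e_a$ gets the label $\lambda_{32a}$. A link between two intervals points to a served one; if both are served, either direction is allowed. A link between an interval and a junction points to the interval exactly when it is served. Links between junctions point towards one chosen served leaf of their tree.

\begin{lemma}\label{lem:labeling}
The vertex costs of any labeling sum to at least $\opt(\II)$. Those of a $K$-labeling sum to at most the cost of $K$.
\end{lemma}
\begin{proof}
Given a labeling of finite cost, let $K$ be the union of admissible sets that attain the costs of the segments. By induction on $a$, the label of $e_a$ is $\lambda_{32a}$, so the cost of $K$ is the total cost of the labeling. In the tree of a variable, following the orientation from any link leads to a leaf, and this leaf is served. Thus $K$ is feasible, and Lemma~\ref{lem:scan} applies.

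In a $K$-labeling, every junction has an outgoing link in the direction of the chosen leaf, and the part of $K$ in each segment is admissible.
\end{proof}

\subsection{Dynamic Programming Algorithm}

Let $U\subseteq V(G)$. An edge is \emph{cut} if exactly one of its endpoints is in $U$. A \emph{state} on $U$ consists of labels for the cut line edges and orientations for the cut links.

Suppose that $e_a$ is cut and has label $\lambda$. We call the intervals $J_j$ of $S_a$ with $j\ge\lambda$ \emph{revealed}, whether or not $S_a\in U$. For these intervals $\lambda_j=\lambda$ under every admissible choice of jumps, so the state determines whether they are served. A state is \emph{tidy} if the following conditions hold.
\begin{itemize}
\item[(T1)] Let $e_a$ be cut, and let $a'<a$ be the largest index such that $e_{a'}$ is cut. Then the label of $e_a$ exceeds $32a'$ or equals the label of $e_{a'}$. (If there is no such index, we take $a'=0$ and the label $0$.)
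\item[(T2)] A cut link that has a revealed served end points to the first such end. Every other cut link with a revealed end points away from its first revealed end.
\end{itemize}
Here ``first'' refers to the order $J_1,\dots,J_m$. For a state $\sigma$, let $s$ be the number of cut line edges, $r$ the number of revealed intervals, and $u$ the number of cut links with no revealed end. The \emph{weight} of $\sigma$ is
\[
w(\sigma)=u+0.216\,r+2.631\,s+0.062\,(M-s).
\]

The algorithm takes an ordering $v_1,\dots,v_{|V(G)|}$ of the vertices. For each prefix $U_i=\{v_1,\dots,v_i\}$ it computes a table of states on $U_i$, each with a value. The table for $U_0$ holds the empty state with value $0$. To obtain the table for $U_i$, it extends each state on $U_{i-1}$ in all possible ways to the remaining edges at $v_i$, and performs three steps.
\begin{description}
\item[Add:] Add the cost of $v_i$ to the value, and restrict to the edges cut by $U_i$.
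\item[Turn:] If a cut link joins two intervals and has a revealed served end, make it point to the first such end.
\item[Prune:] Discard the state unless it is tidy, has finite value, and has weight at most $0.451k$.
\end{description}
A state that is produced several times keeps its least value. The output is the value of the empty state on $V(G)$, or $\infty$ if the last table is empty.

\subsection{Correctness and Table Size}

We first show that the tables are small, whatever the ordering.

\begin{lemma}\label{lem:count}
For every $U$, we have $\sum_\sigma 2^{-w(\sigma)}\le1$, where the sum is over the tidy states on $U$. Hence each table has at most $2^{0.451k}$ entries.
\end{lemma}
\begin{proof}
Once the labels are fixed, (T2) leaves $2^u$ choices for the links, which cancels the term $u$ in the weight. It remains to sum $2^{-0.216r}$ over the labels, which we choose from left to right.

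Let $a'<a$ be as in (T1), and put $t=a-a'-1$. The $32$ labels inside $S_a$ reveal $1,2,\dots,32$ intervals, respectively. The other $32t+1$ permitted labels reveal $32$ intervals each. With $z=2^{-0.216}$ we have $z/(1-z)<6.192$ and $32z^{32}<0.266$. Since $z^{32}\le\sum_{g>32}z^g$, the edge $e_a$ contributes a factor of at most
\[
\sum_{g=1}^{32}z^g+(32t+1)z^{32}\le\frac{z}{1-z}+32z^{32}t\le6.192+0.266\,t\le2^{2.631+0.062\,t}.
\]
The numbers $t$ of the $s$ cut line edges sum to at most $M-s$. So the product of these factors cancels the last two terms of the weight.
\end{proof}

A state has $O(m^2)$ extensions, so the algorithm runs in time $2^{0.451k}k^{O(1)}$.

For a feasible jump set $K$, the weight of the restriction of a $K$-labeling to the edges cut by $U$ does not depend on the orientations. We denote it by $w_K(U)$.

\begin{lemma}\label{lem:correct}
The output is at least $\opt(\II)$. If $K$ is feasible and $w_K(U_i)\le0.451k$ for all $i$, then the output is at most the cost of $K$.
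\end{lemma}
\begin{proof}
We claim that every state in the table for $U_i$ extends to all edges incident with $U_i$ in such a way that the vertex costs in $U_i$ sum to at most the stored value. \textbf{Add} clearly preserves this. A link changed by \textbf{Turn} has exactly one end in $U_i$, an interval $J$ of some segment. Afterwards either the link points away from $J$, or $J$ is revealed and served. In both cases every admissible set of that segment remains admissible. This proves the claim, and Lemma~\ref{lem:labeling} gives the first statement.

For the second statement, we show by induction that the table for $U_i$ contains the restriction of some $K$-labeling, with value at most the number of selections that the scan with $K$ makes in the segments of $U_i$. Extend the state for $U_{i-1}$ according to its $K$-labeling. \textbf{Add} respects the bound on the value, and \textbf{Turn} takes a $K$-labeling to a $K$-labeling.

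Condition (T1) holds because $\lambda_{32a}\le32a'$ implies $\lambda_{32a}=\lambda_{32a'}$. Condition (T2) holds for links at junctions by the definition of a $K$-labeling. For a link between two intervals, it holds by \textbf{Turn} and because such a link never points to an unserved end. The weight is small enough by assumption, so the state survives \textbf{Prune}.
\end{proof}

It remains to find a good ordering without knowing $K$. We give each half-edge $h$ of $G$ a probability $\pi_h$. At a segment, the two halves of line edges get $1/4$ each, and the $32$ halves of links get $1/64$ each. At a junction, each half-edge gets $1/3$. These numbers define a non-backtracking random walk. It leaves its starting vertex through $h$ with probability $\pi_h$. After entering a vertex through $h'$, it leaves through $h\ne h'$ with probability $\pi_h/(1-\pi_{h'})$.

A \emph{short walk} $P$ is a walk $y_0,\dots,y_t$ with $t\in\{1,2\}$ edges that, if $t=2$, uses two different half-edges at $y_1$. Its vertices need not be distinct. Let $\alpha_i$ be the probability that the random walk from $y_0$ follows $P$ for exactly $i$ steps. Let $\beta_i$ be the probability that the random walk from $y_t$ follows $P$ backwards for exactly $t-i$ steps. Put
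\[
\rho(P)=\sum_{i=0}^t\sqrt{\alpha_i\beta_i},\qquad\theta(P)=\frac1\pi\arccos\rho(P).
\]
If the half-edges of $P$ have probabilities $a,a'$ in this order, then $\alpha=(1-a,a)$ and $\beta=(a',1-a')$. If they have probabilities $a,a',c',c$, then
\[
\alpha=\Bigl(1-a,\ \frac{a(1-a'-c')}{1-a'},\ \frac{ac'}{1-a'}\Bigr),\qquad
\beta=\Bigl(\frac{ca'}{1-c'},\ \frac{c(1-a'-c')}{1-c'},\ 1-c\Bigr).
\]
Table~\ref{tab:angles} lists the cases we need. Finally, let $\chi_U(P)$ be $1$ if exactly one of $y_0,y_t$ lies in $U$, and $0$ otherwise.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llll}
$P$ & probabilities & $\rho(P)$ & $\theta(P)\le$\\\hline
line edge & $\frac14,\frac14$ & $\sqrt3/2$ & $1/6$\\
link, segment to segment & $\frac1{64},\frac1{64}$ & $0.24803\ldots$ & $0.4203$\\
link, segment to junction & $\frac1{64},\frac13$ & $0.67488\ldots$ & $0.2642$\\
link, junction to junction & $\frac13,\frac13$ & $0.94280\ldots$ & $0.1082$\\
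line edge, then link to a segment & $\frac14,\frac14,\frac1{64},\frac1{64}$ & $0.17957\ldots$ & $0.4426$\\
line edge, then link to a junction & $\frac14,\frac14,\frac1{64},\frac13$ & $0.55762\ldots$ & $0.3118$
\end{tabular}
\caption{\label{tab:angles}The short walks used in Lemma~\ref{lem:light}.}
\end{table}

\begin{lemma}\label{lem:sweep}
Fix $\epsilon>0$, and let $n=|V(G)|$ be sufficiently large. One can compute in polynomial time a list of orderings of $V(G)$ with the following property. For every choice of coefficients $\omega(P)\in[0,3]$ for the short walks, the list contains an ordering all of whose prefixes $U$ satisfy
\[
\sum_P\omega(P)\chi_U(P)\le\sum_P\omega(P)\theta(P)+\epsilon n.
\]
\end{lemma}
\begin{proof}
Let $\delta=1/R$ for a large integer $R$, and let $L$ be large in terms of $\delta$. Let $\mu_v$ be the distribution of the position of the random walk from $v$ after a number of steps chosen uniformly from $\{1,\dots,L\}$. Then $x_v=(\sqrt{\mu_v(y)})_{y\in V(G)}$ is a unit vector.

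Consider a short walk $P=y_0,\dots,y_t$ and an index $i$. Condition the random walks from $y_0$ and from $y_t$ on the events that define $\alpha_i$ and $\beta_i$. Both then leave $y_i$ through a half-edge other than those that $P$ uses at this position, chosen proportionally to its probability. So from then on they have the same law. Let $\nu_i$ be the distribution of their position after a further number of steps chosen uniformly from $\{1,\dots,L-2\}$. Pointwise,
\[
\mu_{y_0}\ge(1-2/L)\sum_i\alpha_i\nu_i\qquad\text{and}\qquad\mu_{y_t}\ge(1-2/L)\sum_i\beta_i\nu_i.
\]
The Cauchy--Schwarz inequality in each coordinate gives $\langle x_{y_0},x_{y_t}\rangle\ge(1-2/L)\rho(P)$. For large $L$, the angle between the two vectors is therefore at most $\pi(\theta(P)+\delta)$.

Take independent standard Gaussians $g_y$ for $y\in V(G)$, and put $Y_v=\langle g,x_v\rangle$. Each $Y_v$ is a standard Gaussian. Up to a null event, a threshold $\tau$ separates $Y_v$ from $Y_{v'}$ exactly when
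\[
|Y_v+Y_{v'}-2\tau|<|Y_v-Y_{v'}|.
\]
The sum and the difference are independent centered Gaussians, so this event is most likely for $\tau=0$. There its probability is the angle between $x_v$ and $x_{v'}$ divided by $\pi$ \cite{GW95}. Split the real line into $R$ intervals of equal Gaussian measure, and put $v$ into \emph{class} $j$ if $Y_v$ lies in the $j$th one. Let $W_j$ be the union of the first $j$ classes. We have shown that $\mathbb{E}\,\chi_{W_j}(P)\le\theta(P)+\delta$.

Next we make the sample space small. Split the real line into $2^q$ intervals of equal Gaussian measure, and replace each $g_y$ by the median of its interval. The number of non-zero coordinates of $x_v$ is bounded in terms of $L$. Hence, for a sufficiently large constant $q$, each vertex changes its class with probability at most $\delta$. Now each class has expected size at most $2\delta n$, and $\mathbb{E}\,\chi_{W_j}(P)\le\theta(P)+3\delta$. Only finitely many vectors $x_v$ occur up to renaming coordinates, so classes can be computed from a fixed finite table.

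Consider the $R$ class sizes and the $R$ sums $\sum_P\omega(P)\chi_{W_j}(P)$. Each of these $2R$ quantities is a sum of $O(n)$ bounded terms. Each term depends on a bounded number of the $g_y$, and each $g_y$ affects a bounded number of terms. So each quantity has variance $O(n)$. Moreover, for some constant $\kappa$, the means and variances are unchanged if the $g_y$ are only $\kappa$-wise independent. Such variables have an explicit sample space of polynomial size: evaluate the polynomials of degree less than $\kappa$ at $n$ points of a binary field of size $\Theta(n)$, and keep $q$ bits of each value.

For each sample point, we put into the list one ordering that sorts the vertices by class. By Chebyshev's inequality, for large $n$ there is a sample point at which none of the $2R$ quantities exceeds its mean by more than $\delta n$. A prefix of its ordering differs from some $W_j$, $0\le j\le R$, in at most $3\delta n$ vertices. The number of short walks with a given endpoint is bounded by an absolute constant. Hence the total error is at most $\delta n$ times an absolute constant, which is less than $\epsilon n$ for large $R$.
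\end{proof}

\begin{lemma}\label{lem:light}
Compute the list of Lemma~\ref{lem:sweep} for $\epsilon=0.00003$. For every feasible jump set $K$, the list contains an ordering such that $w_K(U)\le0.451k$ for all its prefixes $U$.
\end{lemma}
\begin{proof}
Call an interval $J_j$ of $S_a$ \emph{late} if $j\ge\lambda_{32a}$. This depends on $K$ but not on $U$. An interval of $S_a$ is revealed exactly when it is late and $e_a$ is cut.

For a late interval $J$ of $S_a$, let $e_J=e_a$ and let $f_J$ be the link of $J$. Let $P_J$ be the short walk that goes from $S_{a+1}$ along $e_a$ to $S_a$ and then along $f_J$. We write $\chi$ for $\chi_U$. Then $r=\sum_{J\text{ late}}\chi(e_J)$. Since $\chi(P_J)\equiv\chi(e_J)+\chi(f_J)\pmod 2$, we also have
\[
\chi(e_J)\chi(f_J)=\tfrac12\bigl(\chi(e_J)+\chi(f_J)-\chi(P_J)\bigr).
\]
The left side is $1$ exactly when $J$ is a revealed end of a cut link. A link has at most two revealed ends, and so
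\[
u\le\sum_{f\text{ link}}\chi(f)-\frac12\sum_{J\text{ late}}\chi(e_J)\chi(f_J).
\]
Substituting into the definition of the weight gives
\begin{equation}\label{eq:weight}
w_K(U)\le0.062M+2.569\sum_{a=1}^M\chi(e_a)+\sum_{f\text{ link}}\chi(f)
+\sum_{J\text{ late}}\Bigl(\frac{\chi(P_J)-\chi(f_J)}4-0.034\,\chi(e_J)\Bigr).
\end{equation}
After collecting terms, every short walk has a coefficient in $[0,3]$. Indeed, a link has coefficient at least $1/2$, and a line edge has coefficient at least $2.569-32\cdot0.034>0$. By Lemma~\ref{lem:sweep}, for some ordering in the list and all its prefixes, we may therefore replace each $\chi(P)$ in \eqref{eq:weight} by the bound on $\theta(P)$ from Table~\ref{tab:angles}, at an additive loss of $\epsilon|V(G)|\le0.00006k$.

We distribute the resulting sum over the variables. The first two terms give
\[
(0.062+2.569/6)M<0.01532\,m,
\]
that is, less than $0.01532$ for each optional interval. A late interval whose link leads to a segment contributes
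\[
(0.4426-0.4203)/4-0.034/6<0.
\]
A late interval whose link leads to a junction contributes
\[
(0.3118-0.2642)/4-0.034/6<0.0063.
\]
Thus a variable with two intervals is charged at most $0.4203+2\cdot0.01532=0.45094$. A variable with $d\ge3$ intervals has $d$ links at intervals and $d-3$ links between junctions. It is charged at most
\[
(0.2642+0.0063+0.01532)\,d+0.1082\,(d-3)\le0.45094\,(d-1).
\]
Altogether $w_K(U)\le0.45094k+0.00006k=0.451k$.
\end{proof}

We run the dynamic program for every ordering in the list and return the least output. By Lemmas~\ref{lem:scan}, \ref{lem:correct} and~\ref{lem:light}, this is $\opt(\II)$. By Lemmas~\ref{lem:tables} and~\ref{lem:count}, the total time is $O(|\II|)+2^{0.451k}k^{O(1)}$. Since $2^{0.451}<1.367$, we have proved the main result.

\begin{theorem}\label{thm:main}
Let $\II$ be an \AMNV{} instance over linearly ordered values, with $k$ holes. Then $\opt(\II)$ can be computed, and the consistency of $\II$ decided, deterministically in time and space $O(1.367^k+|\II|)$.
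\end{theorem}

\subsection{Polynomial Space and HAC}

A search tree needs little memory, whereas the tables above are exponentially large. The golden ratio can also be beaten without them.

\begin{theorem}\label{thm:poly}
Let $\II$ be an \AMNV{} instance over linearly ordered values, with $k$ holes. Then $\opt(\II)$ can be computed deterministically in time $O(1.588^k+|\II|)$ and polynomial space.
\end{theorem}
\begin{proof}
Compute the tables of Lemma~\ref{lem:tables}. Divide $J_1,\dots,J_m$ into $O(k/\log^2k)$ \emph{blocks} of at most $\lceil\log^2k\rceil$ consecutive intervals, and try all $2^{o(k)}$ choices of labels at the ends of the blocks. Fix one choice. For a block $Q$ and a set $Y$ of variables, let $c_Q(Y)$ be the least cost of jumps in $Q$ that agree with the labels and serve, within $Q$, an interval of every variable in $Y$. Costs are counted as for segments, and $c_Q(Y)$ can be found by exhaustive search in time $2^{O(\log^2k)}$. By Lemma~\ref{lem:scan} and Property~\ref{prop:reset}, it remains to assign each variable with holes to one of the blocks in which it occurs, so as to minimize $\sum_Qc_Q(Y_Q)$. Here $Y_Q$ is the set of variables assigned to $Q$.

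Place the blocks at the leaves of a complete binary tree of depth $h=12$, in a way to be chosen below. A variable is \emph{split} at an inner node if it occurs in blocks below both children. A recursive procedure receives a node and a set $Y$ of variables occurring below it. It returns the least total cost of the blocks below the node, over all assignments of $Y$ to these blocks. At an inner node, it tries all ways of sending the split variables of $Y$ to the two children; the other variables have only one option. For each way it calls both children and adds the results. At a leaf, it tries all assignments. The space used is polynomial.

For a leaf $z$, let $d_{x,z}$ be the number of blocks at $z$ in which $x$ occurs, and let $b_{x,z}$ be the number of ancestors of $z$ at which $x$ is split. Put
\[
E_z=\sum_x\bigl(b_{x,z}+\max(d_{x,z}-1,0)\bigr).
\]
As $d\le2^{d-1}$ for $d\ge1$, at most $2^{E_z}$ assignments are evaluated at $z$ over all calls. The running time is therefore $2^{\max_zE_z+o(k)}$.

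Suppose the blocks are placed independently and uniformly at random. If $x$ occurs in $d\ge1$ blocks, then $\max(d_{x,z}-1,0)$ has expectation at most $(d-1)2^{-h}$. We claim that $b_{x,z}$ has expectation at most $\frac23(d-1)$, and use induction on the depth. The variable is split at the root with probability $1-2^{1-d}$. The number $d'$ of its blocks on the side of $z$ satisfies $\mathbb{E}\max(d'-1,0)=d/2-1+2^{-d}$. So the expectation is at most
\[
1-2^{1-d}+\tfrac23\bigl(d/2-1+2^{-d}\bigr)\le\tfrac23(d-1),
\]
where the inequality is equivalent to $3-2^{2-d}\le d$. Hence $\mathbb{E}E_z\le(\frac23+2^{-h})k$.

Moving one block changes $E_z$ by $O(\log^2k)$. By the Efron--Stein inequality, $E_z$ has variance $O(k\log^2k)$. There are constantly many leaves, so by Chebyshev's inequality some placement has $E_z\le(\frac23+2^{-h})k+o(k)$ for all $z$. We find it by trying all $2^{o(k)}$ placements. Finally, $2^{2/3+2^{-12}}<1.588$.
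\end{proof}

\begin{corollary}\label{cor:hac}
Over linearly ordered values, with $k$ holes in the domains of $X$, HAC can be enforced in time $O((1.367^k+|\II|)\cdot|D|)$ for \AMNV{}, and in time $1.367^k|\II|^{O(1)}$ for \NV{}. With base $1.588$, the same bounds hold in polynomial space.
\end{corollary}
\begin{proof}
For \AMNV{}, a value $v\in\dom(x)$ is supported exactly when the instance stays consistent after adding a variable with domain $\{v\}$. This test does not depend on $x$ and creates no hole.

For \NV{}, changing one variable changes the number of distinct values by at most one. So the attainable numbers form an interval. Its lower end is $\opt(\II)$, and its upper end is the size of a maximum matching between variables and values. This decides consistency and filters the domain of $N$. To test $v$ for $x$, repeat the computation with $\dom(x)=\{v\}$, which again creates no hole.
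\end{proof}

\section{Values on a Tree}

Now let $D$ be the node set of a given tree. The number of holes of a domain is the number of connected components it induces, minus one. For a path this is the earlier definition.

Without holes the problem is still easy. Root the tree, take a domain whose highest node is deepest, select that node, delete the domains that contain it, and repeat. The domains that cause a selection are pairwise disjoint, so the result is optimal. Trying one component for each variable thus gives a running time of $2^k|\II|^{O(1)}$. Here the base cannot be improved.

\begin{theorem}\label{thm:tree}
Unless SETH fails, there is no $\epsilon>0$ such that the consistency of \AMNV{} constraints over a tree of values, with $k$ holes, can be decided in time $(2-\epsilon)^k|\II|^{O(1)}$. This holds even for subdivided stars and at most one hole per domain.
\end{theorem}
\begin{proof}
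\textsc{Set Splitting} asks whether $\{1,\dots,n\}$ can be partitioned into two parts that both meet every set of a given family $\mathcal{C}$. Cygan \emph{et al.}~\cite{Cygan16} showed that, under SETH, for every $\epsilon>0$ there is a $q$ such that this problem cannot be solved in time $O((2-\epsilon)^n)$ for sets of size at most $q$.

Take a center $c$ and, for each $i\in\{1,\dots,n\}$ and $t\in\{0,1\}$, a path $c,a_{i,t},b_{i,t}$. Put $N=2n$, and introduce variables with the following domains:
\begin{itemize}
\item[(1)] $\{a_{i,t},b_{i,t}\}$ for all $i$ and $t$;
\item[(2)] $\{c\}\cup\{a_{i,t}:i\in C\}$ for all $C\in\mathcal{C}$ and all $t$;
\item[(3)] $\{b_{i,0},b_{i,1}\}$ for all $i$.
\end{itemize}
Only the domains in (3) have a hole, so $k=n$.

By (1), a solution contains exactly one of $a_{i,t},b_{i,t}$ for all $i$ and $t$, and does not contain $c$. Let $A_t$ be the set of those $i$ for which it contains $a_{i,t}$. The sets $A_0$ and $A_1$ meet every $C\in\mathcal{C}$ by (2), and they are disjoint by (3). So they extend to a splitting partition. Conversely, given a splitting partition $(A_0,A_1)$, select $a_{i,t}$ if $i\in A_t$ and $b_{i,t}$ otherwise. This meets all domains with $2n$ values. For fixed $q$ the instance has size polynomial in $n$, and the theorem follows.
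\end{proof}

\section{Conclusion}

On a line, a hole in an \AMNV{} constraint costs a factor of at most $1.367$, or at most $1.588$ if space is to remain polynomial. On a tree it costs a factor of $2$, assuming SETH.

We do not claim that either constant for the line is optimal. In particular, Lemma~\ref{lem:light} credits each revealed interval with only half of its link, in case the other end is revealed too. The constants hidden in Lemma~\ref{lem:sweep} are very large, so Theorem~\ref{thm:main} is an asymptotic result. It remains open whether the base $\sqrt2$ can be reached in polynomial space.

\end{document}
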